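# A short proof of convergence for the artificial jackknife, with the sharp constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof that jackknife estimators of the time-series forecast error converge to the true error at rate $\sqrt T$. One finite-sample inequality, derived from a scalar identity and the Cauchy–Schwarz inequality, covers complete data, incomplete data and every jackknife scheme. The result corresponds to the main theorem of Pellegrino (2020), which is false as printed: its constant omits a term, and its rate requires fewer missing values than it allows. This article proves the theorem with the best possible constant and with a condition on the missing values that is necessary and sufficient.

## 1. Introduction

Hyperparameters of forecasting models are often chosen by scoring one-step-ahead predictions on past data. A basic requirement on such a score is that, for an accurate model, it approaches the error of the true forecast as the sample grows. This paper verifies that requirement for scores computed on data with real or artificial gaps.

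The case without gaps has a long history. Rissanen (1986) used accumulated prediction errors for order selection, and Wei (1987) obtained their almost sure behaviour for least squares predictors. This literature expands each squared error into a squared innovation, a cross term and an estimation error, and controls the cross term with martingale theory (see Ing and Sin, 2006, equation 1.6). West (1996) developed asymptotic inference for out-of-sample losses, including conditions under which parameter estimation has no first-order effect. Lei (2025, section 3.3) reviews related martingale arguments for rolling validation.

Pellegrino (2020) introduced the artificial delete-$d$ jackknife, which averages the score over copies of the data in which $d$ entries are marked as missing. Its asymptotic justification has three stages: complete data (his Proposition 2), incomplete data (Proposition 3) and jackknife averages (Corollary 4). In the notation of section 2, each stage asserts that

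$$
\lim_{T\to\infty}\sqrt T\,\mathbb E\big|\widetilde{err}_T-err\big|\le K,\qquad K:=4M_1\sqrt{M_2M_4}. \tag{1}
$$

Statement (1) cannot be proved as printed, because it has counterexamples (section 3). With complete data the rate is right, but $K$ ignores the sampling variation of the squared innovations. With $o(T)$ missing periods the rate itself can fail.

This paper proves the corrected theorem in one stage. A missing entry is treated as a zero weight inside the expansion of the square. The loss removed by the gaps is then a non-negative variable, so its mean absolute value is known exactly. Everything else is of order $T^{-1/2}$. The triangle inequality therefore gives an upper and a lower bound together. The whole argument is appendix A.1, and it uses no martingale, mixing condition or limit theorem. The central limit theorem enters afterwards, only to identify exact constants.

The expansion of the square is classical. The constant $K$ is what a termwise use of Cauchy–Schwarz produces, so I claim no novelty for that step either. I did not have access to the appendix of Pellegrino (2020), and the comparison above refers to the statements and the route described in its main text.

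## 2. Methodology

### 2.1. Foundations

This subsection collects the hypotheses, all taken from Pellegrino (2020). The vector of hyperparameters is fixed and omitted from the notation, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1 (Model structure).** The $n$-dimensional process $\mathbf Y_t$ satisfies
$$\mathbf Y_{t+1}=\mathbf f(\mathbf X_t,\boldsymbol\Psi)+\mathbf V_{t+1},$$
where $\mathbf X_t$ stacks finitely many current and lagged values of $\mathbf Y_t$, of covariates $\mathbf Z_t$, or of both. The $\mathbf V_t$ are i.i.d. with mean zero and positive definite covariance $\boldsymbol\Sigma$, and $\mathbb E(\mathbf V_{t+1}\mid\mathbf X_t)=0$.

**Definition 1 (True error).** Given weights $w_i\ge0$, put
$$U_t:=\sum_{i=1}^n w_iV_{i,t}^2,\qquad err:=\mathbb E\,U_t=\sum_{i=1}^n w_i\Sigma_{i,i},\qquad \tau^2:=\operatorname{var}(U_t).$$

**Assumption 2 (Bounds).** There are positive finite constants with
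$$\sum_i w_i\le M_1,\qquad \sum_{i,l}|\operatorname{cov}(V_{i,t},V_{l,t})|\le M_2,\qquad \sum_{i,l}|\operatorname{cov}(V_{i,t}^2,V_{l,t}^2)|\le M_3.$$

*Remark 1.* In particular, $w_i\le M_1$, $\mathbb E\|\mathbf V_t\|^2\le M_2$ and $\tau\le M_1\sqrt{M_3}$.

### 2.2. Error estimators

This subsection writes all the estimators in one form. Fix $1\le t_0<T$ and let $N:=T-t_0$. A jackknife scheme is a finite family $\mathscr J$ of sets of entries, and subsample $j$ is the dataset with the entries of the $j$-th set marked as missing. The scheme and the dates of any real gaps are non-random. For an array indexed by subsample and time, write
$$\langle x\rangle:=\frac1{|\mathscr J|\,N}\sum_{j=1}^{|\mathscr J|}\sum_{t=t_0}^{T-1}x^j_t .$$

**Definition 2 (Generic jackknife error).** Let $a^j_{i,t}$ be one if $Y_{i,t+1}$ is available in subsample $j$, and zero otherwise. Let $\hat{\mathbf Y}^{-j}_{t+1|t}$ be the forecast made from that subsample up to time $t$, by applying a function $\mathbf g$ to the predictors and to estimated coefficients $\hat{\boldsymbol\theta}_t$. Then
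$$\widetilde{err}_T:=\Big\langle\sum_{i=1}^n a^j_{i,t}\,w_i\big(Y_{i,t+1}-\hat Y^{-j}_{i,t+1|t}\big)^2\Big\rangle .$$

*Remark 2.* One subsample with nothing deleted gives the pseudo out-of-sample error, for complete or incomplete data. Deleting each run of $c$ consecutive periods gives the block jackknife error, based on Künsch (1989). Deleting each set of $d$ among the $nT$ entries gives the artificial delete-$d$ jackknife error.

**Assumption 3 (Mean squared error of the forecast).** Let $\mathbf D^j_t:=\mathbf f(\mathbf X_t,\boldsymbol\Psi)-\hat{\mathbf Y}^{-j}_{t+1|t}$. There is a positive finite $M_4$, not depending on $T$, such that
$$\frac1{|\mathscr J|}\sum_j\mathbb E\|\mathbf D^j_t\|^2\le\frac{M_4}t\qquad(t_0\le t<T).$$

*Remark 3.* This is Assumption 8 of Pellegrino (2020), applied to the forecasts that are actually scored. It is needed only on average over the subsamples.

**Definition 3 (Unscored error).** The part of the true error that falls on unavailable entries is
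$$b_T:=\Big\langle\sum_{i=1}^n(1-a^j_{i,t})\,w_i\Sigma_{i,i}\Big\rangle .$$
It is non-random, and it is zero when nothing is missing or deleted.

### 2.3. Asymptotic properties

This subsection states the main inequality and then its limiting forms. The proofs are in appendix A.

**Proposition 1.** *Under assumptions 1–3, for every $T$, every pattern of gaps and every jackknife scheme,*
$$
\Big|\,\mathbb E\big|\widetilde{err}_T-err\big|-b_T\Big|\le\frac{\tau+K}{\sqrt N}+\frac{M_1M_4(1+\ln N)}N .
$$

Thus the mean absolute error of the estimator equals $b_T$ up to $O(N^{-1/2})$.

**Assumption 4 (Size of the presample).** $t_0/T\to0$ as $T\to\infty$.

**Corollary 2.** *Under assumptions 1–4, the following hold.*

*(i) $\mathbb E|\widetilde{err}_T-err|$ tends to zero if and only if $b_T\to0$. It is $O(T^{-1/2})$ if and only if $b_T=O(T^{-1/2})$.*

*(ii) The corrected form of (1) is*
$$
\limsup_{T\to\infty}\sqrt T\,\mathbb E\big|\widetilde{err}_T-err\big|\le K+M_1\sqrt{2M_3/\pi}+\limsup_{T\to\infty}\sqrt T\,b_T. \tag{2}
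$$

*(iii) Let $err^\circ_T$ be the score in definition 2 when every forecast is replaced by $\mathbf f(\mathbf X_t,\boldsymbol\Psi)$. With no restriction on the gaps,*
$$\limsup_{T\to\infty}\sqrt T\,\mathbb E\big|\widetilde{err}_T-err^\circ_T\big|\le K.$$

*Remark 4.* One may read the $M$'s in (1) as generic constants that can be enlarged, so that (1) asserts only the rate. Under that reading, part (i) proves the complete-data statement in full. It also proves the other two statements in every case in which they are true.

*Remark 5.* If each subsample has at most $t^*$ scored periods with an unavailable entry, then $b_T\le err\cdot t^*/N$. Hence $t^*=o(T)$ gives consistency, and $t^*=O(\sqrt T)$ gives the rate $\sqrt T$.

*Remark 6.* Suppose the original data are complete and $err>0$. Each entry lies in at most $c$ of the $T-c+1$ blocks, and in exactly a fraction $d/(nT)$ of the sets of size $d$. Therefore
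$$b_T\le\frac{c}{T-c+1}\,err\quad\text{(block)},\qquad b_T=\frac d{nT}\,err\quad\text{(artificial)}.$$
Under assumptions 1–4, the artificial jackknife is thus consistent in mean exactly when $d=o(T)$. It has rate $\sqrt T$ exactly when $d=O(\sqrt T)$.

The hypotheses so far allow past covariates to carry information about future innovations. If this is excluded, the limit in (1) can be computed. The next assumption is not made in Pellegrino (2020), and it is not used in the results above.

**Assumption 5 (No anticipation).** There is a filtration $(\mathcal F_t)$ such that $\mathbf V_t$ and all $\mathbf D^j_t$ are $\mathcal F_t$-measurable, and $\mathbf V_{t+1}$ is independent of $\mathcal F_t$.

**Proposition 3.** *Under assumptions 1–5, if $\sqrt T\,b_T\to b<\infty$ and $G$ is standard normal, then*
$$\lim_{T\to\infty}\sqrt T\,\mathbb E\big|\widetilde{err}_T-err\big|=\mathbb E|\tau G-b| .$$

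In this setting, (1) holds as printed if and only if $\mathbb E|\tau G-b|\le K$. For $b=0$ the limit is $\tau\sqrt{2/\pi}$, so $M_3\le8\pi M_2M_4$ is sufficient.

## 3. Counterexamples and sharpness

This section shows that neither correction can be avoided and that the constant in (2) cannot be lowered. Throughout, $n=1$, $t_0=\lfloor\sqrt T\rfloor$, and there is one subsample with nothing artificially deleted.

### 3.1. The printed constant fails

Let $Y_t=\mu+V_t$ with standard normal $V_t$, $X_t=Y_t$, $w_1=1$ and complete data. Use the true forecast $\mu$. All the hypotheses of Proposition 2 in Pellegrino (2020) hold with $M_1=M_2=1$, $M_3=2$ and $M_4=1/16$, so $K=1$. By proposition 3, the limit in (1) is $2/\sqrt\pi>1$.

The failure also occurs with an estimated forecast. Let $V_t$ equal $6$ or $-6$ with probability $1/72$ each, and zero otherwise. Forecast with the mean of $Y_1,\dots,Y_t$. Then one can take $M_1=M_2=M_4=1$, while $\tau^2=35$. The limit is $\sqrt{70/\pi}>4=K$.

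### 3.2. The printed rate fails

Return to the Gaussian example with the true forecast, and let $Y_t$ be missing at the dates $\lfloor k^{4/3}\rfloor$, $k\ge1$. The number $t_{NA}$ of missing dates in $(t_0,T]$ satisfies $t_{NA}\sim T^{3/4}$. It meets the condition $t_{NA}/T\to0$ of Pellegrino (2020, Assumption 10). However, $b_T=t_{NA}/N$, and proposition 1 gives
$$\sqrt T\,\mathbb E\big|\widetilde{err}_T-err\big|\sim T^{1/4}\to\infty .$$
Artificial deletions can only increase $b_T$. Hence no choice of constants repairs Proposition 3 or Corollary 4 of that paper.

### 3.3. The corrected constant is attained

Fix any positive $M_1,\dots,M_4$. Take complete data, $w_1=M_1$ and $f=0$. With $h^2:=M_2+M_3/M_2$, let $V_t$ equal $h$ or $-h$ with probability $M_2/(2h^2)$ each, and zero otherwise. Then $\operatorname{var}(V_t)=M_2$, $\operatorname{var}(V_t^2)=M_3$ and $\tau=M_1\sqrt{M_3}$.

Let $T_k:=2^{2^k}$, so that $t_0=T_{k-1}$ when $T=T_k$. Let $s_k\in\{-1,1\}$ be the sign of $S:=\langle U_{t+1}\rangle-err$ at $T=T_k$, with $s_k=1$ if $S=0$. Put $D_t:=0$ for $t\le1$ and
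$$D_t:=s_kV_{t+1}\sqrt{M_4/(M_2t)}\qquad(T_{k-1}\le t<T_k,\ k\ge1).$$

To realise these errors in the model, take $X_t=Z_t:=-D_{t+1}$, $\hat\theta_t:=Z_{t-1}$ and $g(x,\theta):=\theta$. Reversing the sign of $V_{t+1}$ preserves both $X_t$ and the joint law of the innovations, so $\mathbb E(V_{t+1}\mid X_t)=0$. Also $\mathbb ED_t^2=M_4/t$. Thus assumptions 1–4 hold.

At $T=T_k$,
$$
\mathbb E\big|\widetilde{err}_T-err\big|\ge\mathbb E\big[s_k\big(S+M_1\langle2V_{t+1}D_t+D_t^2\rangle\big)\big]\ge\mathbb E|S|+M_1\big\langle2\sqrt{M_2M_4/t}-M_4/t\big\rangle .
$$
Now $\sqrt T\langle t^{-1/2}\rangle\to2$ and $\sqrt T\langle t^{-1}\rangle\to0$, while $\sqrt T\,\mathbb E|S|\to M_1\sqrt{2M_3/\pi}$ by (A.3) below. Hence (2) holds with equality.

## 4. Concluding comments

This article reduces the convergence of pseudo out-of-sample and jackknife errors to one two-sided inequality. Their distance from the true error has three sources: the innovations, the unscored entries and the estimation of the forecast. The constant printed in (1) accounts only for the last, and (2) accounts for all three.

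As in Pellegrino (2020), the accuracy of the forecasts is assumed. That assumption is demanding when deleted entries also serve as predictors, and it must be checked for the model at hand.

## Appendix A. Proofs

### A.1. Proof of proposition 1

Each forecast error equals $V_{i,t+1}+D^j_{i,t}$. The identity $a(v+\delta)^2=v^2-(1-a)v^2+a\delta(2v+\delta)$ gives
$$\widetilde{err}_T-err=S-B+R, \tag{A.1}$$
where
$$
S:=\langle U_{t+1}\rangle-err,\qquad B:=\Big\langle\sum_i(1-a^j_{i,t})w_iV_{i,t+1}^2\Big\rangle,\qquad R:=\Big\langle\sum_ia^j_{i,t}w_iD^j_{i,t}\big(2V_{i,t+1}+D^j_{i,t}\big)\Big\rangle .
$$

The term $S$ is a centred mean of $N$ i.i.d. variables, so $\mathbb E|S|\le(\mathbb ES^2)^{1/2}=\tau/\sqrt N$.

The term $B$ is non-negative, so $\mathbb E|B|=\mathbb EB=b_T$.

Since $0\le a^j_{i,t}w_i\le M_1$, the last term satisfies $|R|\le M_1\big\langle2\|\mathbf V_{t+1}\|\,\|\mathbf D^j_t\|+\|\mathbf D^j_t\|^2\big\rangle$. For each $t$, apply Cauchy–Schwarz to the expectation and the average over $j$ jointly. As $t_0\ge1$, the sums of $t^{-1/2}$ and $t^{-1}$ over the $N$ dates are at most $2\sqrt N$ and $1+\ln N$. Hence
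$$
\mathbb E|R|\le\frac{M_1}N\sum_{t=t_0}^{T-1}\Big(2\sqrt{\frac{M_2M_4}t}+\frac{M_4}t\Big)\le\frac K{\sqrt N}+\frac{M_1M_4(1+\ln N)}N. \tag{A.2}
$$

The triangle inequality $\big|\,\mathbb E|S-B+R|-\mathbb E|B|\,\big|\le\mathbb E|S|+\mathbb E|R|$ completes the proof. ∎

### A.2. Proof of corollary 2

Since $N/T\to1$, part (i) follows from proposition 1. Part (iii) follows from (A.2), because $\widetilde{err}_T-err_T^\circ=R$.

By the central limit theorem for i.i.d. variables with finite variance, $\sqrt T\,S$ converges in law to $\tau G$, with $G$ standard normal. Its second moment $\tau^2T/N$ is bounded, so the sequence is uniformly integrable and
$$\mathbb E\big|\sqrt T\,S-x\big|\to\mathbb E|\tau G-x|\qquad\text{for every real }x. \tag{A.3}$$
At $x=0$ the limit is $\tau\sqrt{2/\pi}\le M_1\sqrt{2M_3/\pi}$. Inserting this and (A.2) in $\mathbb E|\widetilde{err}_T-err|\le\mathbb E|S|+b_T+\mathbb E|R|$ gives part (ii). ∎

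### A.3. Proof of proposition 3

By (A.1) and (A.3), it suffices to show that $\sqrt T\,R$ and $\sqrt T\,(B-b_T)$ tend to zero in $L^1$.

For $R$, use the standard martingale argument mentioned in section 1. The cross term in $R$ is $2N^{-1}\sum_t\mathbf H_t'\mathbf V_{t+1}$, where
$$H_{i,t}:=|\mathscr J|^{-1}\sum_ja^j_{i,t}w_iD^j_{i,t}.$$
The vector $\mathbf H_t$ is $\mathcal F_t$-measurable, and $\mathbb E\|\mathbf H_t\|^2\le M_1^2M_4/t$ by convexity. By assumption 5, the variables $\mathbf H_t'\mathbf V_{t+1}$ are orthogonal, with second moments at most $M_1^2M_2M_4/t$. Bounding the quadratic term as in (A.2) gives
$$\mathbb E|R|\le\frac{2M_1\sqrt{M_2M_4(1+\ln N)}+M_1M_4(1+\ln N)}N=o(T^{-1/2}).$$

Next, $B=N^{-1}\sum_t\sum_ic_{i,t}V_{i,t+1}^2$ with non-random $c_{i,t}\in[0,M_1]$, and $b_T=N^{-1}\sum_t\sum_ic_{i,t}\Sigma_{i,i}$. Independence over time gives
$$
\operatorname{var}(B)\le\frac{M_3}{N^2}\sum_t\max_ic_{i,t}^2\le\frac{M_1M_3}{N^2}\sum_t\sum_ic_{i,t}\le\frac{M_1M_3\,b_T}{N\min_i\Sigma_{i,i}} .
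$$
Since $b_T\to0$, it follows that $T\operatorname{var}(B)\to0$, as required. ∎
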